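# Which Curvatures Are Worth Learning? An Assignment Problem Sets the Minimax Rate for Multi-Product Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Curvature-aware estimators of a continuous-treatment policy value become more accurate as the Hessian of the nuisance error shrinks. With $d$ prices, the known rate $n^{-4/(d+4)}r_n^{2d/(d+4)}$ uses only the diagonal of that Hessian, although the off-diagonal entries carry the substitution patterns. We ask what each entry is worth. Suppose entry $(j,k)$ is of order at most $r_{jk}=n^{-\gamma_{jk}}$. For every nonnegative symmetric matrix $\gamma$, we determine the minimax mean-squared error up to constants. The power of $n$ is set by the assignment problems $\min_\pi\prod_j r_{j\pi(j)}$ on subsets of the products. The power of $\log n$ is set by the graph of optimal assignments. In particular, $b$ matched pairs of products multiply the required sample size by $(\log n)^{b(b+3)/2}$, and this quadratic exponent cannot be lowered. An explicit signed kernel attains the rate, whereas nonnegative kernels and product kernels can be polynomially slower. A thresholded version adapts to unknown accuracies up to logarithmic factors.

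## 1 Introduction

A firm that evaluates a pricing policy from logged data must infer revenue at price vectors it has never charged. Kernel methods borrow from nearby prices and pay a bias determined by curvature [Kennedy et al., 2017, Kallus and Zhou, 2018, Colangelo and Lee, 2020]. Namkoong, Scheinfeld, Xu, and Zheng (henceforth NSXZ) observe that, when residuals are taken at the realized price, the relevant curvature is that of the nuisance error. If this curvature is $O(r_n)$, their triply robust estimator has mean-squared error $O(n^{-4/(d+4)}r_n^{2d/(d+4)})$ with $d$ prices.

NSXZ motivate the multi-product case by cross-price substitution, which enters through mixed second derivatives. Yet the mixed derivatives cancel from their bias formula. This leaves a question open: *can accurate cross-price curvature replace accurate own-price curvature, and if so, which entries of the Hessian should be learned?*

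We answer it for every pattern of polynomial accuracies. Let $r_{jk}$ bound entry $(j,k)$ of the error Hessian. For a set $S$ of products, put

$$\Pi_S=\min_{\pi}\prod_{j\in S}r_{j\pi(j)},$$

where $\pi$ ranges over permutations of $S$. The minimax mean-squared error is of exact order

$$\max_{S\subseteq\{1,\dots,d\}}\left(\frac{\Pi_S^{1/2}(\log n)^{\lambda_S}}{n}\right)^{4/(|S|+4)},\tag{1.1}$$

where $\lambda_S$ is an explicit integer read from the optimal permutations. The NSXZ rate corresponds to the identity permutation.

Our first contribution is an estimator attaining (1.1). It keeps the triply robust form and changes only the kernel. The gain can be large. If $d\ge3$, own-price curvature error is merely bounded, and all cross-price errors are $O(\rho_n)$, the rate is

$$n^{-4/5}+n^{-4/(d+4)}\rho_n^{2d/(d+4)}.$$

Thus cross-price accuracy alone delivers the NSXZ improvement, down to the one-product rate. Product kernels remain at $n^{-4/(d+4)}$ for every bandwidth matrix.

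Our second contribution is the matching lower bound, including the logarithm. Suppose the optimal permutation swaps $b$ disjoint pairs. One pair costs $(\log n)^2$, so multiplying two-product worst cases suggests $\lambda_S=2b$. Summing multiscale coefficient bounds in absolute value gives the upper bound $b(b+1)$. The correct value is $b(b+3)/2$, which lies strictly between the two when $b\ge2$. The least favorable error couples all the pairs.

Our third contribution is adaptation. A thresholded estimator attains (1.1) up to logarithms without knowing $r$, and it yields a policy-learning guarantee.

Several lines of work are close to ours. The residual form of the estimator already appears in Kallus and Zhou [2018]; Kallus and Uehara [2020] compare its variants. Minimax rates covering deterministic policies are known for Hilbert-space classes [Mou et al., 2023] and isotropic Hölder classes [Chen and Gao, 2026]. Lower bounds around fixed first-stage fits follow Balakrishnan et al. [2023]. Zero cross-price error corresponds to an additive model [Stone, 1985], and Studer et al. [2005] study estimators that interpolate between additive and unrestricted regression. For linear functionals on convex classes, Donoho and Liu [1991] reduce the rate to a modulus of continuity. Our task is to evaluate that modulus.

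The tools for the upper bound come from hyperbolic cross approximation [Smolyak, 1963, Dũng et al., 2018]. That literature describes intersections of mixed-smoothness classes by linear programs [Dũng, 1986]. It also contains Telyakovskii's device of widening the cross in noncritical directions, which we use. Thresholding in tensor-product bases is studied by Neumann [2000]. To our knowledge, the exact rate (1.1) under uniform bounds on Hessian entries is new, as are the ordering argument and the coupled construction that determine $\lambda_S$.

**Organization.** Section 2 gives the setting and defines $\lambda_S$. Section 3 constructs the estimator. Section 4 states the upper and lower bounds. Section 5 treats adaptation and pricing examples, and Section 6 concludes. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Problem Setting

The data are $n\ge2$ independent copies of $(X,A,Y)$, with context $X$, price vector $A\in\mathbb R^d$, and outcome $Y=Y(A)$. Write $m_0(a,x)=\mathbb E[Y(a)\mid X=x]$, and let $f_0(a\mid x)$ be the logging density. The value of a policy $\theta$ is

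$$V(\theta)=\mathbb E[m_0(\theta(X),X)].$$

Fits $\hat m$ and $\hat f$ come from an independent sample, on which we condition throughout. As in NSXZ, set

$$\Delta=\hat m-m_0,\qquad \delta=1-f_0/\hat f,\qquad g=\Delta(1-\delta).$$

The bias depends on these errors through

$$B_0=\mathbb E[(\Delta\delta)(\theta(X),X)],\qquad G(u)=\mathbb E[g(\theta(X)+u,X)],\quad u\in\mathcal D:=[-1,1]^d .$$

We describe the Hessian of $G$ by entrywise bounds $r_{jk}=n^{-\gamma_{jk}}$, where $\gamma$ is a fixed symmetric matrix with nonnegative entries. An entry with $\gamma_{jk}=0$ is bounded but has not been learned.

### 2.2 Pricing and unequal accuracies

**Example 2.1 (Own-price and cross-price errors).** If $q_j$ is demand for product $j$, revenue is $m_0=\sum_j a_jq_j$. Suppose the logging density is known. An error in $q_j$ that depends only on $(a_j,x)$ contributes only to the diagonal of $\nabla^2G$. Such an error arises, for instance, when the fit misses the shape of one product's demand curve.

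Off-diagonal entries come from errors in interactions. They are small when interactions are well estimated, and also when they are weak and simply omitted. The entries of $r$ therefore need not have a common order.

### 2.3 Optimal assignments

Fix a nonempty set $S$ of products. Call a permutation of $S$ *optimal* if it attains $\Pi_S$, or equivalently maximizes $\sum_{j\in S}\gamma_{j\pi(j)}$. The *assignment graph* on $S$ joins $j$ and $k$ whenever $\pi(j)=k$ for some optimal $\pi$. Loops are allowed and count as odd cycles.

**Lemma 2.2 (Balancing).** *There are $\omega\in\mathbb R^S$ and a symmetric doubly stochastic matrix $Q$ such that:*

*(a) $\omega_j+\omega_k\ge\gamma_{jk}$ for all $j,k\in S$, with equality exactly on the edges of the assignment graph;*

*(b) $Q_{jk}>0$ exactly on those edges.*

*Moreover, $\prod_{j\in S}n^{-\omega_j}=\Pi_S^{1/2}$, and every bipartite connected component has two sides of equal size.*

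Let $S_0$ be the union of the nonbipartite components. List the bipartite components as $S_1,\dots,S_b$, with $|S_p|=2\nu_p$ and $\nu_1\ge\dots\ge\nu_b$. Define

$$\lambda_S=\sum_{p=1}^b(1+p\,\nu_p).\tag{2.1}$$

Set $\Pi_\emptyset=1$ and $\lambda_\emptyset=0$. With $N=\lceil\log_2n\rceil$, write

$$\epsilon_S=\left(\frac{\Pi_S^{1/2}N^{\lambda_S}}{n}\right)^{2/(|S|+4)},\qquad \epsilon_n=\max_S\epsilon_S .\tag{2.2}$$

Then $\epsilon_n\to0$, and $\epsilon_n^2$ has the order (1.1).

## 3 The Assignment-Kernel Estimator

### 3.1 Estimator and basic comparison

For a bounded weight $w$ supported on $\mathcal D$, define

$$\hat V_w(\theta)=\frac1n\sum_{i=1}^n\left[\hat m(\theta(X_i),X_i)+\frac{w(A_i-\theta(X_i))}{\hat f(A_i\mid X_i)}\{Y_i-\hat m(A_i,X_i)\}\right].\tag{3.1}$$

NSXZ take $w$ to be a product kernel. Under unconfoundedness, iterated expectations give, for any $w$,

$$\mathbb E\hat V_w(\theta)-V(\theta)=B_0+G(0)-\int wG.\tag{3.2}$$

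The variance is of order $(1+\|w\|_2^2)/n$. We therefore want a weight with small $L^2$ norm that nearly reproduces $G(0)$.

Cross-price information enters through the rectangle inequality

$$|G(u_1,u_2)-G(u_1,0)-G(0,u_2)+G(0,0)|\le\|\partial_1\partial_2G\|_\infty|u_1u_2|.$$

To use it, a kernel must add windows that are narrow in one price and wide in the other, and subtract windows that are wide in both.

### 3.2 Multiscale expansion and construction of the kernel

Let $K_l$ be the uniform density on $[-2^{-l},2^{-l}]$. Put $\psi_0=K_0$ and $\psi_l=K_l-K_{l-1}$ for $l\ge1$. For $l\in\{0,\dots,N\}^d$, define

$$\Psi_l(u)=\prod_{j=1}^d\psi_{l_j}(u_j),\qquad \beta_l=\int\Psi_lG,\qquad |l|=\sum_jl_j .$$

The coefficients $\beta_l$ sum to $G(0)$ up to a negligible error. Estimating $\beta_l$ costs variance of order $2^{|l|}/n$. We decide which coefficients to estimate separately for each support $S=\{j:l_j\ge1\}$.

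Fix a nonempty $S$, and take $\omega$, $Q$, and $S_0,\dots,S_b$ from Section 2.3. Define reference bandwidths and centered levels by

$$h_j=\epsilon_S^{1/2}\,n^{\omega_j}N^{-p/2},\qquad z_j=l_j+\log_2h_j\qquad(j\in S_p).\tag{3.3}$$

Taking maxima over edges $\{j,k\}$ inside $S_p$, let

$$\mu_p=\max(z_j+z_k),\qquad \sigma_p=\max|z_j+z_k|.$$

If $S_0$ is empty, set $\mu_0=\sigma_0=0$. Let $Q_{\min}$ be the smallest positive entry of $Q$, and put $\eta=Q_{\min}/\{2|S|(b+1)\}$.

Let $\Lambda_S$ consist of the indices with support $S$ that pass all the tests

$$\mu_p\le\eta(\sigma_0+\dots+\sigma_p),\qquad p=0,\dots,b.\tag{3.4}$$

The *assignment kernel* is

$$w^*=\Psi_0+\sum_{S\ne\emptyset}\ \sum_{l\in\Lambda_S}\Psi_l,$$

and our estimator is $\hat V^{\mathrm{AK}}=\hat V_{w^*}$. The kernel has at most $(N+1)^d$ terms.

The order of the tests explains (2.1). Within a bipartite component, one can widen the windows on one side and narrow those on the other without changing bias or variance. There are about $N$ such shapes, so each component multiplies the variance by $N$. The bias left by component $p$ accumulates over the shapes of components $1,\dots,p$, while later components telescope. Reducing this bias by $N^p$ costs a further variance factor $N^{p\nu_p}$. Placing the largest components first minimizes the total.

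## 4 Theoretical Properties

### 4.1 Identification and curvature

**Assumption 4.1.**

(a) **Unconfoundedness.** For each $a$, $Y(a)$ is independent of $A$ given $X$.

(b) **Boundedness.** The potential outcomes and $\hat m$ take values in $[0,1]$.

(c) **Overlap.** For $a\in\theta(x)+\mathcal D$, both $f_0(a\mid x)$ and $\hat f(a\mid x)$ lie in $[\underline f,\overline f]\subset(0,\infty)$.

**Assumption 4.2 (Entrywise curvature).** For a fixed $M>0$, the function $G$ is twice continuously differentiable and $|\partial_j\partial_kG|\le Mr_{jk}$ on $\mathcal D$ for all $j,k$.

No smoothness in the context is required. The curvature bound holds on a fixed neighborhood of the policy because the kernel uses wide windows in some coordinates. Constants $c,C>0$ depend only on $d,\gamma,M,\underline f,\overline f$ unless stated otherwise.

### 4.2 Finite-sample bias and variance

**Theorem 4.3 (Upper bound).** *Under Assumptions 4.1 and 4.2,*

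$$\big|\mathbb E\hat V^{\mathrm{AK}}(\theta)-V(\theta)-B_0\big|\le C\epsilon_n,\qquad \operatorname{Var}\big(\hat V^{\mathrm{AK}}(\theta)\big)\le C\epsilon_n^2.$$

*If $\operatorname{Var}(Y\mid A,X)$ is also uniformly bounded away from zero, then the estimator, centered at its mean and divided by its standard deviation, converges to a standard normal law.*

The doubly robust remainder $B_0$ is the same as in NSXZ.

**Remark.** The propensity error need not be smooth. Suppose Assumption 4.2 holds for $\bar G(u)=\mathbb E[\Delta(\theta(X)+u,X)]$ in place of $G$. The bias equals $\bar G(0)-\int w^*\bar G+\int w^*(\bar G-G)$. Since $\|w^*\|_1\le(N+1)^d$, the same proof bounds it by

$$C\epsilon_n+(N+1)^d\sup_{u\in\mathcal D}\mathbb E|(\Delta\delta)(\theta(X)+u,X)|.$$

### 4.3 The exact minimax rate

Fix any context distribution, any policy, any fit $\hat m$ with values in $[1/4,3/4]$, and any conditional density $\hat f$ satisfying Assumption 4.1(c). Let $\mathcal P_n$ contain the laws that have this context distribution, have $f_0=\hat f$, and satisfy Assumptions 4.1 and 4.2. Define

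$$\mathfrak R_n=\inf_{\hat V}\sup_{P\in\mathcal P_n}\mathbb E_P\big[(\hat V-V(\theta))^2\big],$$

where the infimum is over all estimators.

**Theorem 4.4 (Minimax rate).** *For every $d$, every nonnegative symmetric $\gamma$, and all sufficiently large $n$,*

$$c\,\epsilon_n^2\le\mathfrak R_n\le C\epsilon_n^2 .$$

Subsets appear in (1.1) because the error may depend on only some prices. For an error that depends only on the prices in $S$, a bound linking $S$ to its complement says nothing.

### 4.4 Comparison with existing estimators

**Proposition 4.5 (Conventional kernels cannot use cross-price accuracy).** *Let $w$ be supported on $\mathcal D$. Suppose either that $w$ is a probability density, or that*

$$w(u)=|\det B|^{-1}\prod_jK\big((B^{-1}u)_j\big)$$

*for an invertible matrix $B$ and a fixed symmetric kernel $K$ with $\int K=1$ and $\kappa=\int v^2K(v)\,dv>0$. Then, whatever the off-diagonal entries of $r$,*

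$$\sup_{P\in\mathcal P_n}\mathbb E_P\big[(\hat V_w(\theta)-V(\theta))^2\big]\ge c\Big(n^{-1}\prod_jr_{jj}^{1/2}\Big)^{4/(d+4)}.$$

*In the second case $c$ may depend on $K$.*

**Corollary 4.6 (When the NSXZ rate is optimal).** *Suppose $r_{jj}=r_n=n^{-\gamma_0}$ for all $j$, with $0\le\gamma_0<1/2$. If $\gamma_{jk}\le\gamma_0$ for all $j\ne k$, then*

$$\mathfrak R_n\asymp n^{-4/(d+4)}r_n^{2d/(d+4)}.$$

*If $\gamma_{jk}>\gamma_0$ for even one pair, then $\mathfrak R_n$ is smaller by a power of $n$.*

## 5 Extensions and pricing applications

### 5.1 Unknown accuracies and policy learning

The assignment kernel depends on $r$. Hard thresholding removes this dependence. Given $\alpha\in(0,1)$, set

$$\xi=\log\frac{4(N+1)^d}{\alpha},\qquad \tau_l=\frac{(2\overline f)^{1/2}+2}{\underline f}\sqrt{\frac{2^{|l|}\xi}{n}}.$$

Estimate each coefficient by

$$\hat\beta_l=\frac1n\sum_{i=1}^n\frac{\Psi_l(A_i-\theta(X_i))}{\hat f(A_i\mid X_i)}\{\hat m(A_i,X_i)-Y_i\},$$

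and define

$$\tilde V(\theta)=\frac1n\sum_{i=1}^n\hat m(\theta(X_i),X_i)-\sum_{l:\,2^{|l|}\le n/\xi}\hat\beta_l\,\mathbf 1\{|\hat\beta_l|>2\tau_l\}.$$

**Theorem 5.1 (Adaptation).** *Let Assumptions 4.1 and 4.2 hold for any symmetric matrix $r$ with entries in $(0,1]$. With probability at least $1-\alpha$,*

$$|\tilde V(\theta)-V(\theta)|\le|B_0|+CN^d\max_S\left(\frac{\Pi_S^{1/2}\,\xi}{n}\right)^{2/(|S|+4)}.\tag{5.1}$$

*Moreover, $\mathfrak R_n\ge c\max_S(\Pi_S^{1/2}/n)^{4/(|S|+4)}$. Here $c$ and $C$ do not depend on $r$.*

Suppose the assumptions hold for each policy in a finite class $\Theta$. Apply the theorem with $\alpha/|\Theta|$ in place of $\alpha$, and choose the policy maximizing $\tilde V$. By a union bound, with probability at least $1-\alpha$ its regret is at most twice the largest right side of (5.1) over $\Theta$.

### 5.2 Which cross-price terms should be learned?

Let $d\ge3$. Suppose the entries listed below have accuracy $\rho_n=n^{-\gamma_1}$ with $\gamma_1>0$. All other entries, including the whole diagonal, are merely bounded. In every row the kernels of Proposition 4.5 have worst-case risk at least $cn^{-4/(d+4)}$.

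| Learned cross-price entries | Order of the minimax risk |
|---|---|
| All pairs | $n^{-4/5}+(\rho_n^{d/2}/n)^{4/(d+4)}$ |
| All pairs across two categories of size $b=d/2$ | $n^{-4/(b+4)}+\{\rho_n^{d/2}(\log n)^{b+1}/n\}^{4/(d+4)}$ |
| $b=d/2$ disjoint pairs | $n^{-4/(b+4)}+\{\rho_n^{d/2}(\log n)^{b(b+3)/2}/n\}^{4/(d+4)}$ |
| One flagship product with every other product | $n^{-4/(d+3)}+(\rho_n/n)^{4/(d+4)}$ |

In the first row, the one-product rate $n^{-4/5}$ is reached exactly when $\gamma_1\ge2(d-1)/(5d)$. Cross-price accuracy $n^{-2/5}$ therefore suffices in every fixed dimension.

The last two rows show that placement matters more than number. When $\gamma_1\le1/(b+4)$, learning $d/2$ disjoint cross-price entries gives the same power of $n$ as learning the entire Hessian. The $d-1$ entries of a flagship product give only the power obtained from one of them.

## 6 Conclusion and Future Directions

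Cross-price curvature can replace own-price curvature, and an assignment problem determines by how much. Ties among assignments determine the exact logarithmic factor. Realizing the gain within the triply robust form requires a signed kernel that combines windows of different shapes.

Our results concern rates at fixed $d$, and we make no claim about performance at moderate sample sizes. Two questions remain open. One is the exact logarithmic price of adaptation. The other is the rate when linear combinations of Hessian entries are learned rather than individual entries.

## A Appendix

### A.1 Notation dictionary

- $G$: context-averaged nuisance error, as a function of the deviation from the policy.
- $\Pi_S,\lambda_S,\epsilon_S$: assignment cost, logarithmic exponent, and error scale of $S$.
- $S_0$ and $S_1,\dots,S_b$: nonbipartite part and bipartite components of the assignment graph.
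- $\Psi_l,\beta_l$: multiscale weights and the coefficients of $G$.
- $s=|S|$ and $N=\lceil\log_2n\rceil$.

### A.2 Proofs

#### A.2.1 Balancing

*Proof of Lemma 2.2.* Consider maximizing $\sum_{j,k}\gamma_{jk}P_{jk}$ over doubly stochastic matrices $P$. Every such matrix is a mixture of permutation matrices [Birkhoff, 1946], so the optimal matrices are the mixtures of optimal permutations.

A linear program with a finite optimum has a strictly complementary primal–dual solution [Goldman and Tucker, 1956]. Here this means an optimal $P$ and dual optimal vectors $y,y'$ such that

$$y_j+y'_k\ge\gamma_{jk},\qquad\text{with equality exactly when }P_{jk}>0 .$$

If $P_{jk}>0$, some optimal permutation maps $j$ to $k$. Conversely, if an optimal permutation maps $j$ to $k$, complementary slackness gives equality at $(j,k)$. The inverse of an optimal permutation is optimal, so this set of pairs is symmetric.

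Take $\omega=(y+y')/2$ and $Q=(P+P^\top)/2$. Then (a) and (b) hold. Summing the equalities in (a) along an optimal permutation gives $\prod_jn^{-2\omega_j}=\Pi_S$. In a bipartite component, the $Q$-mass from one side to the other equals the size of each side. □

#### A.2.2 Coefficient bounds

Since $\int K_lK_{l'}=2^{\min(l,l')-1}$, the functions $\psi_l$ are orthogonal. Each $|\psi_l|$ is constant on its support and has integral one. Hence the $\Psi_l$ are orthogonal and

$$\|\Psi_l\|_1=1,\qquad\|\Psi_l\|_\infty=\|\Psi_l\|_2^2\le2^{|l|}.\tag{A.1}$$

Let $\psi_*=\sum_{l=1}^N\psi_l=K_N-K_0$, so that $\|\psi_*\|_1\le2$. We extend $\Psi_l$ and $\beta_l$ to indices in which some coordinates equal $*$.

**Lemma A.1.** *If $l_j,l_k\in\{1,\dots,N\}$, where $j=k$ is allowed, then*

$$|\beta_l|\le 2^{d+2}M\,r_{jk}2^{-l_j-l_k},$$

*whatever the other coordinates of $l$ are. In addition,*

$$\Big|G(0)-\sum_{l\in\{0,\dots,N\}^d}\beta_l\Big|\le d^2Mn^{-2}.\tag{A.2}$$

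*Proof.* For $l\ge1$, $\psi_l$ is even, integrates to zero, and is supported on $[-2^{1-l},2^{1-l}]$.

If $j\ne k$, replacing $G$ by $G-G|_{u_j=0}-G|_{u_k=0}+G|_{u_j=u_k=0}$ leaves $\beta_l$ unchanged. This function is bounded in absolute value by $Mr_{jk}|u_ju_k|$. If $j=k$, subtract the first-order Taylor polynomial in $u_j$ instead, leaving at most $Mr_{jj}u_j^2$. In both cases, use the support bound and $\|\Psi_l\|_1\le2^d$.

The sum in (A.2) is the average of $G$ over $[-2^{-N},2^{-N}]^d$. Taylor's theorem and symmetry give the stated bound. □

#### A.2.3 Analysis of bias and variance

*Proof of Theorem 4.3.* Fix a nonempty $S$. By (2.2), (3.3), and Lemma 2.2,

$$r_{jk}2^{-l_j-l_k}=\epsilon_SN^{-p}\,2^{-(z_j+z_k)}\quad\text{for every edge in }S_p,\tag{A.3}$$

$$\prod_{j\in S}h_j^{-1}=\epsilon_S^{-s/2}\,\Pi_S^{1/2}N^{\lambda_S-b}=n\epsilon_S^2N^{-b}.\tag{A.4}$$

**Step 1: counting.** For any fixed $\eta'>0$,

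$$\sum_{l\in\{1,\dots,N\}^{S_0}}2^{-\eta'\sigma_0}\le C,\qquad\sum_{l\in\{1,\dots,N\}^{S_p}}2^{-\eta'\sigma_p}\le CN\quad(p\ge1).\tag{A.5}$$

For the first bound, $\sigma_0=0$ forces $z_j=-z_k$ on each edge. Every component of $S_0$ has an odd cycle, so $z=0$ on $S_0$. Thus $\sigma_0$ is a norm, and its exponential sum is uniformly bounded over translates of the integer lattice.

For the second, fix $j_0\in S_p$. Following a path from $j_0$ gives $|z_j-z_{j_0}|\le d\sigma_p$ on the side of $j_0$, and $|z_j+z_{j_0}|\le d\sigma_p$ on the other side. For each of the $N$ values of $l_{j_0}$, the sum over the remaining coordinates is therefore bounded.

**Step 2: bias.** Group the indices with support $S$ outside $\Lambda_S$ by the first test $p$ in (3.4) that they fail. Membership in group $p$ depends only on the coordinates in $S_0\cup\dots\cup S_p$. Summing $\beta_l$ over the other coordinates of $S$ replaces those coordinates by $*$.

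Now apply Lemma A.1 to an edge attaining $\mu_p$. By (A.3) and the failure of test $p$, this partial sum is at most

$$C\epsilon_SN^{-p}\,2^{-\eta(\sigma_0+\dots+\sigma_p)}$$

in absolute value. By (A.5), summing over the coordinates in $S_0\cup\dots\cup S_p$ gives at most $C\epsilon_S$.

Sum over $p$ and $S$, and use (A.2). This gives $|G(0)-\int w^*G|\le C\epsilon_n$. The bias bound follows from (3.2).

**Step 3: variance.** Let $l\in\Lambda_S$ and $\sigma=\sigma_0+\dots+\sigma_b$. Every edge satisfies $z_j+z_k\le\eta\sigma$. If $\sigma>0$, some edge has $|z_j+z_k|\ge\sigma/(b+1)>\eta\sigma$, so its sum is at most $-\sigma/(b+1)$. Since $Q$ is doubly stochastic,

$$2\sum_{j\in S}z_j=\sum_{j,k}Q_{jk}(z_j+z_k)\le s\eta\sigma-\frac{Q_{\min}\sigma}{b+1}\le-\eta\sigma .$$

The conclusion also holds when $\sigma=0$. By (A.4) and (A.5),

$$\sum_{l\in\Lambda_S}2^{|l|}\le n\epsilon_S^2N^{-b}\sum_{l\in\{1,\dots,N\}^S}2^{-\eta\sigma/2}\le Cn\epsilon_S^2 .$$

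Orthogonality gives $\|w^*\|_2^2\le Cn\epsilon_n^2$. By Assumption 4.1, the variance is at most $C(1+\|w^*\|_2^2)/n\le C\epsilon_n^2$.

**Step 4: normality.** By (A.1), $\|w^*\|_\infty\le\|w^*\|_2^2$, and $\|w^*\|_2^2\ge\|\Psi_0\|_2^2=2^{-d}$. Each summand in (3.1) is thus bounded by $C\|w^*\|_2^2$. Under the additional condition, its variance is at least a constant times $\|w^*\|_2^2$. The ratio of the bound to the standard deviation of the sum is $O(\|w^*\|_2/\sqrt n)=O(\epsilon_n)$, so Lindeberg's condition holds. □

#### A.2.4 The least favorable error

**Lemma A.2.** *Fix a nonempty $S$, and let $L=2^T$ for an integer $T\ge1$. There is a smooth compactly supported $H:\mathbb R^S\to\mathbb R$ such that*

$$H(0)=1,\qquad\|H\|_\infty\le C,\qquad\|H\|_2^2\le CL^{-\lambda_S}.$$

*Its second derivatives satisfy $\|\partial_j\partial_kH\|_\infty\le C$ on edges of the assignment graph, and $\|\partial_j\partial_kH\|_\infty\le C8^L$ for all $j,k$. Here $C$ depends only on $d$.*

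*Proof.* Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $[-1,1]$ and zero outside $(-2,2)$. For a set $F$ of coordinates, write $\chi_F(v)=\prod_{j\in F}\chi(v_j)$. If $b=0$, take $H=\chi_S$. Assume from now on that $b\ge1$.

**Step 1: one component.** Let $S_p^+$ and $S_p^-$ be the sides of $S_p$. For integers $t\ge0$, define

$$\phi_{p,t}(v)=\frac1L\sum_{i=1}^L\chi_{S_p^+}(L2^{t+i}v)\,\chi_{S_p^-}(2^{-i}v),\qquad v\in\mathbb R^{S_p}.$$

Then $\phi_{p,t}(0)=1$ and $0\le\phi_{p,t}\le1$. We claim that, for $j\in S_p^+$ and $k\in S_p^-$,

$$\|\phi_{p,t}-\phi_{p,t+1}\|_\infty\le\frac2L,\qquad\|\partial_j\partial_k\phi_{p,t}\|_\infty\le C2^t,\qquad\|\phi_{p,t}\|_2^2\le CL^{-1-\nu_p}2^{-\nu_pt}.\tag{A.6}$$

For the first bound, summand $i$ changes only if $L2^{t+i}\max_{j\in S_p^+}|v_j|\in(1/2,2)$. This holds for at most two values of $i$.

For the second, each summand has mixed derivative at most $CL2^t$. That derivative vanishes unless $L2^{t+i}|v_j|\in(1,2)$, which holds for at most one $i$.

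For the third, the supports of summands $i$ and $i'$ intersect in volume at most $C(L2^t)^{-\nu_p}2^{-\nu_p|i-i'|}$. Sum over $i,i'$ and divide by $L^2$.

Set $t^*=3b^2T$. Define $\zeta_{p,t}=\phi_{p,t}-\phi_{p,t+1}$ for $t<t^*$, and $\zeta_{p,t^*}=\phi_{p,t^*}$. Then

$$\sum_{t=t'}^{t^*}\zeta_{p,t}=\phi_{p,t'},\qquad\sum_{t=0}^{t^*}\|\zeta_{p,t}\|_\infty\le1+\frac{2t^*}{L}\le C.\tag{A.7}$$

**Step 2: coupling the components.** For a vector $t\in\{0,\dots,t^*\}^b$ and $J\subseteq\{1,\dots,b\}$, define the integer

$$E(J)=\sum_{p\in J}t_p-T\binom{|J|}2 .$$

Let $\mathcal U$ consist of the vectors $t$ for which

$$2E(J)\ge\min_{p\in J}E(J\setminus\{p\})\quad\text{for every nonempty }J.\tag{A.8}$$

Each expression $2E(J)-E(J\setminus\{p\})$ is nondecreasing in every coordinate of $t$. Hence $\mathcal U$ is closed under increasing coordinates. It contains $(t^*,\dots,t^*)$, because there $E(J)\ge E(J\setminus\{p\})\ge0$.

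For $I\subseteq\{1,\dots,b\}$, let $\mathcal U_I$ be the set of subvectors $t_I$ satisfying (A.8) for all nonempty $J\subseteq I$. Since $E(\emptyset)=0$, induction gives $E(J)\ge0$ for all $J\subseteq I$ on this set. We also have

$$\sum_{t_I\in\mathcal U_I}2^{-E(I)/2}\le C.\tag{A.9}$$

To see this, suppose $E(I)=e$. Repeated use of (A.8) gives a chain from $I$ to $\emptyset$ that removes one element at a time, and along which $E$ at most doubles at each step. All values along the chain are integers in $[0,2^be]$. The chain and these values determine $t_I$. There are therefore at most $b!\,(2^be+1)^b$ such subvectors, which proves (A.9).

Define

$$H(v)=\chi_{S_0}(v)\sum_{t\in\mathcal U}\ \prod_{p=1}^b\zeta_{p,t_p}(v_{S_p}).$$

At $v=0$ only the term $(t^*,\dots,t^*)$ is nonzero, so $H(0)=1$. By (A.7), $H$ is bounded, as are its second derivatives within $S_0$.

**Step 3: the $L^2$ norm.** Put $\nu_{b+1}=0$. For $t\in\mathcal U$, summation by parts gives

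$$\begin{aligned}\sum_p\nu_pt_p&=\sum_p(\nu_p-\nu_{p+1})\Big\{T\binom p2+E(\{1,\dots,p\})\Big\}\\&\ge T\sum_p(p-1)\nu_p+E(\{1,\dots,b\}).\end{aligned}$$

Here we used $\nu_1\ge\dots\ge\nu_b\ge1$ and $E\ge0$. The triangle inequality, (A.6), and (A.9) now yield

$$\|H\|_2\le CL^{-\frac12\sum_p(1+\nu_p)}\sum_{t\in\mathcal U}2^{-\frac12\sum_p\nu_pt_p}\le CL^{-\frac12\sum_p(1+p\nu_p)}=CL^{-\lambda_S/2}.$$

**Step 4: an edge in $S_p$, $p\ge1$.** Fix the other coordinates $t_{-p}$, and suppose they can be completed to a point of $\mathcal U$. The admissible values of $t_p$ form an interval $\{\underline t,\dots,t^*\}$. By (A.7), the sum of $\zeta_{p,t_p}$ over this interval is $\phi_{p,\underline t}$.

The constraints (A.8) with $p\notin J$ already hold. For $J=I\cup\{p\}$ with $p\notin I$, we have $E(J)=E(I)+t_p-|I|T$. The constraint for $J$ therefore holds whenever $t_p\ge|I|T-E(I)/2$. Consequently,

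$$\underline t\le\Big\lceil\max_{I\not\ni p}\{|I|T-E(I)/2\}\Big\rceil,$$

where the right side lies in $[0,t^*]$.

If some coordinate in $I$ equals $t^*$, then $E(I)\ge2bT$. Such a set contributes no more to the maximum than $I=\emptyset$ does. Hence

$$2^{\underline t}\le2\sum_{I\not\ni p}L^{|I|}\,2^{-E(I)/2}\,\mathbf 1\{t_{p'}<t^*\text{ for all }p'\in I\}.$$

By (A.6), summing over the $t_{-p}$ that can be completed,

$$\|\partial_j\partial_kH\|_\infty\le C\sum_{t_{-p}}2^{\underline t}\prod_{p'\ne p}\|\zeta_{p',t_{p'}}\|_\infty .$$

Insert the bound on $2^{\underline t}$. Each coordinate in $I$ contributes a factor at most $2/L$, and the coordinates outside $I$ sum to a constant by (A.7). Using (A.9),

$$\|\partial_j\partial_kH\|_\infty\le C\sum_{I\not\ni p}L^{|I|}\Big(\frac2L\Big)^{|I|}\sum_{t_I\in\mathcal U_I}2^{-E(I)/2}\le C.$$

**Step 5: all other derivatives.** The function $H$ is a signed sum of at most $\{2(t^*+1)\}^b$ averages of products of dilates of $\chi$. Every dilation factor is at most $L2^{t^*+L}=L^{1+3b^2}2^L$. Every second derivative is therefore bounded by $CT^bL^{2+6b^2}4^L\le C8^L$. □

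#### A.2.5 The minimax lower bound

*Proof of Theorem 4.4.* On $\mathcal P_n$ we have $B_0=0$, so Theorem 4.3 gives the upper bound.

For the lower bound, fix a nonempty $S$. By Lemma 2.2, there is $\vartheta\in(0,1]$ such that $\omega_j+\omega_k\ge\gamma_{jk}+3\vartheta$ for every pair in $S$ that is not an edge. For large $n$, let $L\ge2$ be the largest power of two not exceeding $\vartheta\log_2n$. Then $L\asymp N$ and $8^L\le n^{3\vartheta}$.

With $H$ from Lemma A.2, set

$$G^*(u)=\epsilon_S\,H\Big(\big(\epsilon_S^{-1/2}n^{-\omega_j}u_j\big)_{j\in S}\Big).\tag{A.10}$$

For $j,k\in S$,

$$\|\partial_j\partial_kG^*\|_\infty=n^{-\omega_j-\omega_k}\|\partial_j\partial_kH\|_\infty\le Cr_{jk},$$

and all other second derivatives vanish. Also $G^*(0)=\epsilon_S$, $\|G^*\|_\infty\le C\epsilon_S$, and

$$\int_{\mathcal D}(G^*)^2\le C\epsilon_S^{2+s/2}\,\Pi_S^{-1/2}L^{-\lambda_S}=\frac Cn\Big(\frac NL\Big)^{\lambda_S}\le\frac {C'}n .$$

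For $S=\emptyset$, the constant $G^*=n^{-1/2}$ has the same properties.

Let $P_0$ and $P_1$ have logging density $\hat f$ and unconfounded Bernoulli outcomes, with respective means

$$\hat m(a,x)\qquad\text{and}\qquad\hat m(a,x)-c_1(G^*\mathbf 1_{\mathcal D})(a-\theta(x)).$$

For a small constant $c_1>0$, both laws belong to $\mathcal P_n$. Their policy values differ by $c_1\epsilon_S$.

The divergence of a Bernoulli law with mean $q'$ from one with mean $q$ is at most $(q-q')^2/\{q(1-q)\}$. Hence

$$\mathrm{KL}(P_1^n\,\|\,P_0^n)\le\tfrac{16}3\,n\,c_1^2\,\overline f\int_{\mathcal D}(G^*)^2\le C .$$

When the divergence is at most $C$, every test has maximal error probability at least $e^{-C}/4$ [Tsybakov, 2009, Theorem 2.2]. Apply this to the test that selects the policy value closer to $\hat V$. It gives $\mathfrak R_n\ge c_1^2\epsilon_S^2e^{-C}/16$. Maximizing over $S$ completes the proof. □

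#### A.2.6 Comparison results

*Proof of Proposition 4.5.* Use the Bernoulli model above with $G(u)=c_2\sum_jr_{jj}u_j^2$ on $\mathcal D$, where $c_2=\min\{M/2,1/(8d)\}$. All mixed derivatives vanish, and the outcome means lie in $[1/8,3/4]$. The absolute bias is $e=\int wG>0$, and the variance is at least $c\|w\|_2^2/n$. We claim that

$$\|w\|_2^2\ge c\,e^{-d/2}\prod_jr_{jj}^{1/2}.\tag{A.11}$$

If $w$ is a density, Markov's inequality places at least half its mass on $\{G\le2e\}$. This set has volume at most $Ce^{d/2}\prod_jr_{jj}^{-1/2}$, so Cauchy–Schwarz gives (A.11).

In the second case, let $B_j$ be row $j$ of $B$. The arithmetic–geometric mean inequality and Hadamard's inequality give

$$e=c_2\kappa\sum_jr_{jj}\|B_j\|^2\ge c\Big((\det B)^2\prod_jr_{jj}\Big)^{1/d}.$$

Since $\|w\|_2^2=\|K\|_2^{2d}/|\det B|$, (A.11) follows again. Minimizing $e^2+cn^{-1}e^{-d/2}\prod_jr_{jj}^{1/2}$ over $e$ proves the result. □

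*Proof of Corollary 4.6.* The identity permutation gives $\Pi_S\le r_n^s$. The resulting exponent of $1/n$ is $(4+2s\gamma_0)/(s+4)$, which is strictly decreasing in $s$.

If every $\gamma_{jk}\le\gamma_0$, the identity is optimal for every $S$. Each vertex then has a loop, so $\lambda_S=0$, and the full set determines the rate. Otherwise, a transposition lowers the assignment cost of the full set by a power of $n$. All proper subsets already have a strictly larger exponent. □

#### A.2.7 Adaptation

*Proof of Theorem 5.1.* The summands of $\hat\beta_l$ have mean $\beta_l$. By (A.1), they have second moment at most $\overline f\,2^{|l|}/\underline f^2$ and absolute value at most $2^{|l|}/\underline f$. If $2^{|l|}\le n/\xi$, Bernstein's inequality gives $|\hat\beta_l-\beta_l|\le\tau_l$ with probability at least $1-2e^{-\xi}$.

By Hoeffding's inequality, the plug-in average is within $\sqrt{\xi/n}$ of its mean with at least the same probability. All these events hold together with probability at least $1-\alpha$.

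On that event, a retained coefficient has $|\beta_l|>\tau_l$ and error at most $\tau_l$. A coefficient removed by thresholding has $|\beta_l|\le3\tau_l$. If $2^{|l|}>n/\xi$, then $|\beta_l|\le\overline f/\underline f\le C\tau_l$. Each index in $\{0,\dots,N\}^d$ thus contributes an error at most $C\min(|\beta_l|,\tau_l)$.

Let $l$ have support $S$. Multiplying the bounds of Lemma A.1 along an optimal permutation gives $|\beta_l|^s\le C\,\Pi_S2^{-2|l|}$. Therefore

$$\min(|\beta_l|,\tau_l)^{s+4}\le|\beta_l|^s\tau_l^4\le C\,\Pi_S(\xi/n)^2 .$$

Summing over $l$ and using (A.2) proves (5.1).

For the lower bound, write $r_{jk}=n^{-\gamma_{jk}}$. Repeat Appendix A.2.5 with $H=\chi_S$, and with $\epsilon_S$ replaced by $(\Pi_S^{1/2}/n)^{2/(s+4)}\le1$ in (A.10). All second derivatives of $\chi_S$ are bounded, so no strict slack in Lemma 2.2(a) is needed. The constants then do not depend on $r$. □

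### A.3 Calculations for Section 5.2

**All pairs.** Singletons contribute $n^{-4/5}$. For $s\ge2$, the optimal permutations are those without fixed points, so $\Pi_S=\rho_n^s$. We have $\lambda_S=2$ if $s=2$, and $\lambda_S=0$ if $s\ge3$. If $\gamma_1<1/2$, the full set dominates these terms. Otherwise they are all $o(n^{-4/5})$.

**Two categories.** If $S$ has $i\le i'$ products in the two categories, then $\Pi_S=\rho_n^{2i}$. The exponent of $1/n$ is $4(1+i\gamma_1)/(i+i'+4)$. It is smallest at $i'=b$ and is then monotone in $i$, so only $i=0$ and $i=b$ matter. The full set has one bipartite component with $\nu_1=b$, which gives $\lambda_S=b+1$.

**Disjoint pairs.** If $S$ contains $i$ complete pairs and meets $i'$ pairs, the exponent is the same as in the preceding case. The bipartite components are the $i$ complete pairs, so $\lambda_S=i(i+3)/2$. In both cases the full set has the largest logarithmic factor when the exponents tie, which happens at $\gamma_1=1/(b+4)$.

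**Flagship.** Sets without the flagship contribute at most $n^{-4/(d+3)}$, with equality for the largest. Sets that contain it and have $s\ge2$ satisfy $\Pi_S=\rho_n^2$, and the full set dominates among them. Its assignment graph is connected and has a loop, so $\lambda_S=0$.

## References

S. Balakrishnan, E. H. Kennedy, and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. *arXiv:2305.04116*, 2023.

G. Birkhoff. Tres observaciones sobre el algebra lineal. *Universidad Nacional de Tucumán, Revista, Serie A*, 5:147–151, 1946.

X. Chen and W. Y. Gao. Thin sets are not equally thin: Minimax learning of submanifold integrals. *arXiv:2507.12673*, version of March 2026.

K. Colangelo and Y.-Y. Lee. Double debiased machine learning nonparametric inference with continuous treatments. *arXiv:2004.03036*, 2020.

D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, III. *Annals of Statistics*, 19(2):668–701, 1991.

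Dinh Dũng. Approximation of functions of several variables on a torus by trigonometric polynomials. *Matematicheskii Sbornik*, 131(173):251–271, 1986.

Dinh Dũng, V. Temlyakov, and T. Ullrich. *Hyperbolic Cross Approximation*. Birkhäuser, 2018.

A. J. Goldman and A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, pages 53–97. Princeton University Press, 1956.

N. Kallus and M. Uehara. Doubly robust off-policy value and gradient estimation for deterministic policies. *arXiv:2006.03900*, 2020.

N. Kallus and A. Zhou. Policy evaluation and optimization with continuous treatments. *arXiv:1802.06037*, 2018.

E. H. Kennedy, Z. Ma, M. D. McHugh, and D. S. Small. Non-parametric methods for doubly robust estimation of continuous treatment effects. *Journal of the Royal Statistical Society, Series B*, 79(4):1229–1245, 2017.

W. Mou, P. Ding, M. J. Wainwright, and P. L. Bartlett. Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency. *arXiv:2301.06240*, 2023.

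H. Namkoong, I. Scheinfeld, Y. Xu, and S. Zheng. Triply robust estimation for continuous treatments: Curvature-aware debiasing beyond the $n^{-4/5}$ barrier. Manuscript.

M. H. Neumann. Multivariate wavelet thresholding in anisotropic function spaces. *Statistica Sinica*, 10:399–431, 2000.

S. A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady*, 4:240–243, 1963.

C. J. Stone. Additive regression and other nonparametric models. *Annals of Statistics*, 13(2):689–705, 1985.

M. Studer, B. Seifert, and T. Gasser. Nonparametric regression penalizing deviations from additivity. *Annals of Statistics*, 33(3):1295–1329, 2005.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
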